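# Tight Bounds for the VC-Dimension of Networks of Monomial Units up to a Superpolynomial Degree, and Improved Lower Bounds for Piecewise Polynomial Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the largest VC-dimension of networks of depth $s$ with $w$ weights, where $w/s$ is sufficiently large. Put $\ell=\log(w/s)$, and let $g$ be of order $(\log \ell)^{1/2}/(\log\log \ell)^{5/2}$. When every hidden unit has the one-term activation function $x^d$ and $s\ge6$, the VC-dimension is $\Theta(ws\log d)$ for $2\le d\le (w/s)^{g}$. For the standard sigmoid and $s\ge 6$, it is $\Omega(ws\ell g)$. For recurrent networks with time-varying inputs and $r$ repetitions, both bounds are multiplied by $r$. For a fixed piecewise polynomial activation function with a break and a nonlinear segment, the known upper bound $O(ws^2)$ is attained up to a factor $O(\log\log\ell)$ when $\ell\le s\le\ell g$. For larger $s$ the VC-dimension is $\Omega(ws\ell g/\log\log\ell)$, and the gap to the upper bound remains open. The proofs rest on a formula for $\sum_{a<2^n}X^aY^{a^2}$, with $n$ a power of two, as a sum of products of sparse polynomials. Its size is $2^{O(n(\log\log n)^{5/2}/\sqrt{\log n})}$, which improves Frijio's $2^{O(n/(\log n)^{1/4})}$.

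## 1. Introduction

Lower bounds on the VC-dimension of deep networks usually follow one plan. Many labels are packed into one real weight, and the later layers unpack them. The bound is then the number of weights, times the depth, times the number of bits that one layer can unpack.

Sakurai [9] carried out this plan for networks with $h$ hidden units whose activation functions have $q$ polynomial segments of degree $d$. For $q=1$ he obtained $\Theta(ws\log d)$. For $q,d\ge2$ he gave the lower bound $\Omega(ws\log(dqh/s))$ and an upper bound containing the further term $ws^2\log d$. Bartlett, Maiorov and Meir [2] and Bartlett, Harvey, Liaw and Mehrabian [1] obtained bounds of the same shape. The piecewise linear case is nearly closed in [1], where the piecewise polynomial case is left open.

In Section 4.1 of his paper, Sakurai doubted that the degree is the right measure. The number of real roots of a polynomial in one variable is controlled by its number of terms, so he suspected that his bound reflected an artifact of the proof. His own lower bound does not decide the matter, because it uses iterates of the logistic map, which have about as many terms as their degree. The same doubt applies to the term $ws^2\log d$, which comes from the high degree of the late layers. Both doubts lead to one question: can a layer unpack more bits than the logarithm of the number of terms and segments in the network?

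We show that it can. With $\ell$ and $g$ as in the abstract and $w/s$ large, our results are as follows.

- For the activation function $x^d$ and $s\ge6$, the bound $\Theta(ws\log d)$ holds for all $d\le(w/s)^g$ (Theorem 5.1). The network has fewer than $w$ terms in its activation functions altogether, and at fixed depth $d$ may exceed every fixed power of $w$. So no upper bound $O(ws\log(\text{number of terms}))$ exists.
- For the standard sigmoid and $s\ge6$, the lower bound is $\Omega(ws\ell g)$ (Theorem 5.2).
- For a fixed activation function such as $\max(0,x)^2$ and $\ell\le s\le\ell g$, the term $ws^2$ is needed up to a factor $O(\log\log\ell)$. If the degree is allowed to be $g$, it is needed up to a constant factor (Theorem 6.1 and Corollary 6.2).

The tool is Theorem 4.1, a short formula for a polynomial with many real roots. Koiran, Portier, Tavenas and Thomassé [7] used this polynomial to link their τ-conjecture for Newton polygons to the complexity of the permanent. Frijio [3] recently disproved that conjecture by giving the first such formula of size $2^{o(n)}$ known to us.

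We take two ideas from Frijio's paper. One is to distribute the squaring of an integer among many parties by interpolation. The other is to split a sum into homogeneous parts and cut each part in its cheapest direction. He credits related decompositions to preprints by Claude (Anthropic), Gerko and OpenAI, which we have not examined. We replace his recursive identity on integer partitions by a single determinant. It uses a low-rank matrix of the kind found in work on generalized Kneser graphs [4]. This raises the exponent of $\log n$ from $1/4$ to $1/2-o(1)$ and gives a number of factors that is optimal up to a constant.

We fall short of closing the problem. Some restriction on $d$ in Theorem 5.1 is necessary, since Khovanskii's theory [6], as used in [5], gives a bound independent of $d$. We do not know the right restriction. For a fixed piecewise polynomial activation function and $s$ much larger than $\ell g$, our bound exceeds $ws\ell$ by an unbounded factor but stays far below $ws^2$.

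## 2. Terminology

A *network* is an acyclic circuit. Each hidden unit applies an activation function $\alpha$ to an affine combination of external inputs and outputs of other units. The output unit is affine, and its value is thresholded at 0. The *depth* is the largest number of units on a path, including the output unit. Thresholds count as weights, and all weights are adjustable.

We write $V_\alpha(w,s)$ for the largest VC-dimension of an architecture with at most $w$ weights and depth at most $s$. The *standard sigmoid* is $\sigma(x)=1/(1+e^{-x})$, and $\mathcal H$ is the Heaviside function. Logarithms are to base 2, except for $\ln$. Throughout, $\ell=\log(w/s)$. For an integer $a$, we write $a_i$ for its $i$-th binary digit.

A pair $(n,p)$ of powers of two, with $p=2^b$, is *admissible* if $n\ge 2^{4p^2b^5}$. For $m\ge1$, let $g(m)$ be the largest $p=2^b$ with $2^{4p^2b^5}\le m$. Then $g$ is nondecreasing, $g(m)\le m$, and for large $m$

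$$g(m)=\Theta\!\left(\frac{(\log m)^{1/2}}{(\log\log m)^{5/2}}\right).$$

The number $g$ of the abstract is $g(\ell)$.

**Lemma 2.1.** *Let $\kappa\ge2$, and let $n\le\kappa g(\kappa)$ be a power of two. There is an admissible pair $(n,p)$ with $n/p\le\kappa$, $p\le g(\kappa)$ and $p\le\max\{1,2n/\kappa\}$.*

*Proof.* Take the least power of two $p\ge1$ with $n/p\le\kappa$. The three inequalities follow. If $p=1$, the pair is admissible. Otherwise $n>\kappa\ge2^{4p^2b^5}$, because $p\le g(\kappa)$. □

## 3. Determination of the VC-dimensions

We use two known upper bounds. For polynomial activation functions of degree $d\ge2$,

$$V_\alpha(w,s)=O(ws\log d)\tag{3.1}$$

([9], Theorem 4.2). For $q$ segments of degree at most $d$, where $d\ge2$,

$$V_\alpha(w,s)=O(ws\log(qw)+ws^2\log d)\tag{3.2}$$

([1], main upper bound).

For the lower bounds we first build an *ideal network*. Its gates compute products, powers, exponentials or steps of affine combinations. We then replace the gates by units, in the manner of Koiran and Sontag [8].

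**Lemma 3.1.** *Each gate below is a locally uniform limit of affine combinations of units in one layer.*

(i) *Suppose $\alpha$ is analytic near $x_0$ and $\alpha^{(m)}(x_0)\ne0$. A product of $m$ inputs takes $2^m$ units, and an $m$-th power takes $m+1$ units. If $\alpha'(x_0)\ne0$, the identity takes one unit.*

(ii) *If $\alpha=\sigma$, the exponential takes one unit.*

(iii) *If $\alpha$ has two adjacent segments carrying different polynomials of degree at most $d$, then $\mathcal H$ on $\mathbb R\setminus\{0\}$ takes $d+1$ units.*

*Proof.* For (i), Taylor's formula gives

$$\sum_{\varepsilon\in\{\pm1\}^m}\varepsilon_1\cdots\varepsilon_m\;\alpha\Big(x_0+\eta\sum_i\varepsilon_iy_i\Big)=(2\eta)^m\alpha^{(m)}(x_0)\,y_1\cdots y_m+O(\eta^{m+1}).$$

When all $y_i$ are equal, only $m+1$ different arguments occur. For the identity, use $\alpha(x_0+\eta y)-\alpha(x_0)$.

For (ii), $e^M\sigma(y-M)\to e^y$ as $M\to\infty$.

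For (iii), let $x_1$ be the break, and choose $m\le d$ such that the one-sided $m$-th derivatives at $x_1$ differ. As $\eta\downarrow0$, the expression

$$\eta^{-2m}\sum_{j=0}^m(-1)^{m-j}\binom mj\alpha(x_1+\eta y+j\eta^2)$$

tends to the right derivative for $y>0$ and to the left derivative for $y<0$. □

Shattering a finite set involves finitely many inputs and weight vectors. Suppose that on these the output of the ideal network is nonzero, and so is the input of every step gate. Then sufficiently close approximations of the gates preserve all output signs. Each affine combination of units is absorbed into the weights of its successors, so the depth does not increase.

**Accounting.** Our networks consist of an encoder, an output unit and at most $s$ *blocks*.

The encoder is an identity gate computing $\sum_j\theta_jx_j$ from $\lfloor w/2\rfloor$ inputs. On the $j$-th unit vector it outputs $\theta_j$.

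The blocks depend on a parameter $\kappa\ge2$. Each has $2^{O(\kappa)}$ units and $2^{O(\kappa)}$ external inputs of its own, and otherwise reads only the preceding block and the encoder. Hence a block has at most $2^{C_1\kappa}$ weights for an absolute constant $C_1\ge1$, counting its connections to the output unit. We fix

$$\kappa=\delta\ell,\qquad \delta=1/(2C_1).$$

For large $w/s$, a block then has at most $\sqrt{w/s}\le w/(4s)$ weights, and the whole network has at most $w$. Also $\kappa g(\kappa)=\Theta(\ell g(\ell))$.

## 4. A short formula for a polynomial with many roots

Define

$$P_n(X_0,\dots,X_{n-1};Y)=\sum_{a=0}^{2^n-1}Y^{a^2}\prod_{i<n}X_i^{a_i}.$$

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every admissible $(n,p)$,*

$$P_n=\sum_{i=1}^k\prod_{j=1}^pQ_{ij},\qquad k\le2^{Cn/p}.$$

*Each $Q_{ij}$ is multilinear in $n/p$ of the variables $X_0,\dots,X_{n-1}$, has coefficients in $\mathbb Q[Y,Y^{-1}]$, and has at most $2^{10n/p}$ monomials.*

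We will compute $a^2$ by parties placed at the vertices of a cube and joined by wires. The next lemma shortens every wire, at the price of a correction of low rank. We write $|v|$ for the Hamming weight.

**Lemma 4.2.** *Let $c\ge2$, $L=2\sqrt{c\ln c}$ and $v\in\mathbb F_2^c$. The identity matrix indexed by $\mathbb F_2^c$ is a sum $E_v+R_v$ of rational matrices such that*

$$\operatorname{rank}R_v\le\frac2c\,2^c,\qquad E_v(x,x')=0\ \text{ unless }\ |x+x'+v|\le L.$$

*Proof.* Put $m=|v|$. If $m\le L$, take $R_v=0$.

Otherwise put $k=\lfloor(m-L)/2\rfloor$. For subsets $A,B$ of the support of $v$, define

$$R(A,B)=\mathbf 1[\,|A|=|B|\,]\prod_{i=1}^k\Big(1-\frac{|A\setminus B|}{i}\Big).$$

The diagonal entries are 1. An off-diagonal entry can be nonzero only if $|A|=|B|$ and $|A\setminus B|\ge k+1$. In that case $A$ and $B$ differ in more than $m-L$ elements.

For fixed $B$, the product is a polynomial of degree at most $k$ in the indicator vector of $A$. Hoeffding's inequality therefore gives

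$$\operatorname{rank}R\le(m+1)\sum_{i\le k}\binom mi\le(m+1)2^m\exp\Big(-\frac{L^2}{2m}\Big)\le\frac{c+1}{c^2}\,2^m\le\frac2c\,2^m.$$

Let $R_v$ be the tensor product of $R$ with the identity matrix on the coordinates outside the support of $v$, and put $E_v=I-R_v$. If $E_v(x,x')\ne0$, then $x$ and $x'$ agree outside that support and differ in more than $m-L$ places inside it. Hence $|x+x'+v|<L$. □

*Proof of Theorem 4.1.* The case $p=1$ is trivial. Otherwise let $p=2^b$, $c=p^2b^5$ and $K=2^c$. Then $n\ge K^4$.

**Step 1: parties and wires.** Put $\mu=n/K^2$ and $B=2^\mu$. Write

$$a=\sum_{x,j<K}d_{xj}B^{x+Kj},\qquad 0\le d_{xj}<B.$$

Party $x$ holds the polynomial $h_x(Z)=\sum_jd_{xj}Z^j$, and thus $n/K$ bits of $a$. With $h=\sum_xB^xh_x$ we have $a=h(B^K)$. Interpolation of $h^2$ gives

$$a^2=\sum_{u=0}^{2K-1}\lambda_u\,h(u)^2,\tag{4.1}$$

where the $\lambda_u$ are integers independent of $a$.

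Party $x$ sends the two numbers $h_x(y)$ and $h_x(y+K)$ to each party $y$, including itself. Each number is less than $B(2K)^K\le2^{2\mu}$. We send them on a *bundle* of $4\mu+1$ binary wires, where the last wire makes the number of ones even. There are $N=K^2(4\mu+1)\le5n$ wires in all.

Let $S$ be the set of wires on which a one is sent, and $T$ the set on which a one is received. For the moment these are independent. Let $S_x$ consist of the wires of $S$ leaving $x$, and $T_x$ of the wires of $T$ entering $x$.

Define a table $A_x(S_x,T_x)$ as follows. It is zero unless $S_x$ consists of the messages of some $h_x$, which is then unique, and $T_x$ meets every bundle in an even number of wires. In that case it is

$$Y^{\lambda_xz_x^2+\lambda_{x+K}z_{x+K}^2}\prod_{i\text{ held by }x}X_i^{a_i}.$$

Here $z_u=\sum_yB^y\,t_{yu}$, where $t_{yu}$ is the number received from party $y$ for the point $u$. By (4.1),

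$$P_n=\sum_{S,T}\mathbf 1[S=T]\prod_xA_x(S_x,T_x).\tag{4.2}$$

From now on, $S$ and $T$ meet every bundle evenly, since all other terms vanish.

**Step 2: the equality as a determinant.** Identify the parties with $\mathbb F_2^c$. Index the wires by $(x,v,j)$, meaning the $j$-th wire from $x$ to $x+v$. Apply Lemma 4.2 for each $(v,j)$ and take the direct sum. This writes the $N\times N$ identity matrix as $E+R$, where

- $\rho:=\operatorname{rank}R\le2N/c$;
- $E(\omega,\omega')\ne0$ only if the source of $\omega$ and the target of $\omega'$ differ in at most $L$ coordinates.

Introduce variables $\zeta_1,\dots,\zeta_c$. Obtain $E(\zeta)$ by multiplying $E(\omega,\omega')$ by $\zeta_\xi$ for every coordinate $\xi$ in which that source and that target differ. Define

$$H_{S,T}(\zeta)=\det\,(E(\zeta)+R)[S,T].$$

Brackets denote a submatrix, and a nonsquare matrix has determinant 0.

We order the rows and the columns bundle by bundle, with a fixed order inside each bundle. Exchanging two adjacent groups of even size is an even permutation. So $H_{S,T}$ does not depend on the order of the bundles, even when rows and columns use different orders. In particular,

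$$H_{S,T}(1,\dots,1)=\mathbf 1[S=T].$$

The polynomial $H_{S,T}$ has degree at most $N$ in each variable and total degree at most $LN$. Consequently

$$\mathbf 1[S=T]=\sum_{\mathbf e}[\zeta^{\mathbf e}]H_{S,T},\tag{4.3}$$

where $\mathbf e$ ranges over the vectors in $\{0,\dots,N\}^c$ with $\sum_\xi e_\xi\le LN$.

**Step 3: a cheap cut for each coefficient.** Fix $\mathbf e$. Let $\Xi$ consist of $b$ coordinates with the smallest values $e_\xi$. Then

$$\tau:=\sum_{\xi\in\Xi}e_\xi\le bLN/c.$$

Divide the parties into $p$ *parts* according to their coordinates in $\Xi$. Order the rows by the part of the source and the columns by the part of the target.

By interpolation, taking a coefficient in the variables outside $\Xi$ amounts to a rational linear combination of at most $(N+1)^c$ substitutions for those variables. The combination does not depend on $S,T$. Fix one substitution. Then

$$E(\zeta)=E_0+E_1(\zeta_\Xi),$$

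where $E_0$ is constant and block diagonal with respect to the parts, and no entry of $E_1$ has a constant term.

Put $F=E_1+R$. The expansion of the determinant of a sum gives

$$H_{S,T}=\sum_{\substack{S'\subseteq S,\ T'\subseteq T\\|S'|=|T'|}}\pm\det F[S',T']\;\det E_0[S\setminus S',T\setminus T'].\tag{4.4}$$

The sign is

$$\prod_{\omega\in S}(-1)^{\#\{\omega'\in S':\,\omega'\ge\omega\}}\ \prod_{\omega\in T}(-1)^{\#\{\omega'\in T':\,\omega'\ge\omega\}},$$

taken in the row order and the column order respectively.

Expand $\det F[S',T']$ by linearity in its rows. A term that takes more than $\rho$ rows from $R$ vanishes. So every monomial of this determinant has degree at least $|S'|-\rho$. Only pairs with $|S'|=|T'|\le\tau+\rho$ can therefore contribute to the coefficient of $\prod_{\xi\in\Xi}\zeta_\xi^{e_\xi}$.

Now fix such a pair $(S',T')$, and regard its term in (4.4) as a function of $(S,T)$. The coefficient taken from $\det F[S',T']$ is a constant. The sign, the conditions $S'\subseteq S$ and $T'\subseteq T$, and the minor of $E_0$ are each a product over the parts. The factor belonging to a part depends only on the wires of $S$ leaving that part and the wires of $T$ entering it.

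Insert this term into (4.2) and sum over $S$ and $T$. The sum becomes a product of $p$ factors, one for each part. Each factor is multilinear in the $n/p$ variables held by its part. It is a sum over the states of $2N/p\le10n/p$ wire ends, and each state contributes at most one monomial.

**Step 4: counting the products.** Since $\ln c\le7b$,

$$\frac{\tau+\rho}{N}\le\frac{bL+2}{c}\le\varepsilon:=\frac7{pb}.$$

If $\varepsilon\le1$, the number of possible sets $S'$ is at most $(e/\varepsilon)^{\varepsilon N}\le2^{14N/p}$, because $e/\varepsilon\le p^2$. If $\varepsilon>1$, then $p<7$ and the same bound is trivial. The same holds for $T'$. Including the choices of $\mathbf e$ and of the substitution,

$$k\le(N+1)^{2c}\,2^{28N/p}.$$

Finally $p\le c\le\log n$, so $c\log(N+1)=O(n/p)$. □

**Corollary 4.3.** *Let $n$ be a large power of two. Up to a power of $Y$, the polynomial $\sum_{a<2^n}X^aY^{a^2}$ is a sum of $k$ products of $p$ polynomials with at most $t$ terms each, where*

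$$\log(kpt)=O\big(n(\log\log n)^{5/2}/\sqrt{\log n}\big).$$

*Proof.* Substitute $X_i=X^{2^i}$, take $p=g(n)$, and clear negative powers of $Y$. □

The Newton polygon of this polynomial has $2^n$ vertices. For each fixed power of two $p$, Theorem 4.1 thus gives $(kt)^{\Omega(p)}$ vertices. This matches the upper bound $O(kt^{2p/3})$ for $p\ge2$ of [7, Theorem 6], up to a constant factor in the exponent.

## 5. Lower bounds for polynomial networks

**Theorem 5.1.** *Let $\alpha(x)=x^d$ with $d\ge2$. If $s\ge6$ and $w/s$ exceeds an absolute constant, then*

$$V_\alpha(w,s)=\Omega\big(ws\min\{\log d,\ \ell g(\ell)\}\big).$$

*In particular, $V_\alpha(w,s)=\Theta(ws\log d)$ for $d\le(w/s)^{g(\ell)}$. The implied constants are absolute.*

**Theorem 5.2.** *Under the same conditions on $w$ and $s$, $V_\sigma(w,s)=\Omega(ws\,\ell g(\ell))$.*

We first show that $P_n$ reads the binary digits of a logarithm. Let $\beta\ge8$ and $Y=e^{-\beta}$. Suppose that positive numbers $X_i$ and a real number $u$ satisfy

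$$|\ln X_i-2\beta2^iu|\le1/n\qquad(0\le i<n).\tag{5.1}$$

Let $t_a$ be the term of $P_n$ with index $a$, and define

$$\Phi_i=\sum_a(2a_i-1)\,t_a=-P_n(X_0,\dots,-X_i,\dots,X_{n-1};Y).$$

Theorem 4.1 applies to each $\Phi_i$.

**Lemma 5.3.** *Assume (5.1), and let $a$ be an integer with $0\le a<2^n$.*

(i) *If $|u-a|\le1/4$, then $(2a_i-1)\Phi_i>t_a/2$ for every $i$. If $u=a$, then also $t_a\ge1/e$.*

(ii) *If $a$ is even and $a\le u\le a+1$, then $(2a_i-1)\Phi_i>0$ for every $i\ge1$.*

*Proof.* We have $t_a=\exp(\beta u^2-\beta(a-u)^2+\varepsilon_a)$ with $|\varepsilon_a|\le1$. This gives the last assertion of (i).

If $|u-a|\le1/4$ and $|a'-a|=j\ge1$, then $(a'-u)^2-(a-u)^2\ge j/2$. Hence

$$\sum_{a'\ne a}t_{a'}\le2e^2t_a\sum_{j\ge1}e^{-4j}<t_a/2,$$

which proves (i).

In (ii), the numbers $a$ and $a+1$ have the same digits in all positions $i\ge1$. Compare each other term with the nearer of $t_a$ and $t_{a+1}$. Those terms sum to at most $e^2(t_a+t_{a+1})\sum_{j\ge1}e^{-8j}$, which is less than $t_a+t_{a+1}$. □

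An *$m$-bit decoder* consists of continuous functions $F,\Phi_1,\dots,\Phi_m$ on an interval $I$ with the following property. For every $\mathbf b\in\{0,1\}^m$ there is a set $J\subseteq I$ such that $F(J)\supseteq I$ and $(2b_i-1)\Phi_i>0$ on $J$ for all $i$.

**Lemma 5.4.** *Given an $m$-bit decoder, put*

$$u_1=\sum_{j=1}^{w'}\theta_jx_j,\qquad u_{t+1}=F(u_t).$$

*As $\theta$ varies, the functions $\sum_{t\le T}\sum_{i\le m}y_{ti}\Phi_i(u_t)$ shatter, with nonzero values, the $w'Tm$ inputs in which both $\mathbf x$ and $\mathbf y$ are unit vectors.*

*Proof.* For each $j$, the desired labels specify sets $J_1,\dots,J_T$. Choose $u_T\in J_T$. Working backwards, choose $u_t\in J_t$ with $F(u_t)=u_{t+1}$. Set $\theta_j=u_1$. □

*Proof of Theorem 5.1.* Suppose first that $d\ge2^{16}$. Let $n\ge2$ be the largest power of two not exceeding $\min\{\frac18\log d,\ \kappa g(\kappa)\}$, and take $p$ from Lemma 2.1. Set $\beta=8$, $I=[0,2^n]$ and

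$$X_i(u)=\big(1+16\cdot2^iu/d\big)^d.$$

For $u\in I$, the number $y=16\cdot2^iu$ lies in $[0,8\cdot4^n]$. Since $d\ge2^{8n}$,

$$|\ln X_i-y|\le\frac{y^2}{2d}\le\frac{32\cdot16^n}{d}\le\frac1n.$$

Thus (5.1) holds on $I$.

Put $F=2^{n+3}\Phi_0$. For even $a$, Lemma 5.3(i) gives $F(a)<0$ and $F(a+1)>2^n$. Hence $F([a,a+1])\supseteq I$. By Lemma 5.3(ii), the functions $F,\Phi_1,\dots,\Phi_{n-1}$ form an $(n-1)$-bit decoder.

One copy of this decoder takes three layers:

1. The first layer computes the $X_i$, each by a single unit $x^d$.
2. The second computes all monomials in the $X_i$ that occur in the factors $Q_{ij}$. Each is a product of at most $n/p\le\kappa$ variables.
3. The third computes the $nk$ products required for $\Phi_0,\dots,\Phi_{n-1}$. Each has $p\le\kappa$ factors, which are affine combinations of the monomials.

Every product has at most $n\le d$ inputs, so Lemma 3.1(i) applies at $x_0=1$. Since $n\le\kappa^2$ and $k\le2^{C\kappa}$, one copy needs $2^{O(\kappa)}$ units. Together with the products $y_{ti}\Phi_i(u_t)$, it forms one block.

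The network of Lemma 5.4 has depth $3T+3$, counting the encoder, the products with the $y_{ti}$ and the output unit. Take $T=\lfloor(s-3)/3\rfloor\ge s/9$ and $w'=\lfloor w/2\rfloor$. By Section 3,

$$V_\alpha(w,s)\ge w'T(n-1)=\Omega\big(ws\min\{\log d,\ \ell g(\ell)\}\big).$$

If $d<2^{16}$, use instead the one-bit decoder $I=[-3,3]$, $F(u)=u^2-6$, $\Phi_1(u)=u$. Its sets are $J=[-3,-\sqrt3]$ and $J=[\sqrt3,3]$. It gives $\Omega(ws)$, which suffices.

The upper bound is (3.1). □

*Proof of Theorem 5.2.* Let $n$ be the largest power of two not exceeding $\kappa g(\kappa)$, and take $X_i(u)=\exp(16\cdot2^iu)$. Lemma 3.1(ii) supplies these gates. No derivative of $\sigma$ vanishes identically, so Lemma 3.1(i) supplies all the products. The rest of the preceding proof is unchanged. □

## 6. Lower bounds for piecewise polynomial networks

In this section $\alpha$ has $q\ge2$ segments, each with nonempty interior. The largest degree of a segment is exactly $d\ge2$, and two adjacent segments carry different polynomials. An example is $\max(0,x)^2$.

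**Theorem 6.1.** *There are absolute constants $s_0,C_0,\delta>0$ with the following property. Suppose $s\ge s_0$, $w/s\ge C_0$ and $d\le(w/s)^\delta$. Put $\nu=\min\{s\log d,\ \ell g(\ell)\}$. Then*

$$V_\alpha(w,s)=\Omega\!\left(\frac{ws\,\nu}{1+\log_d(1+\nu/\ell)}\right),$$

*with an absolute implied constant.*

When $d$ is small, high powers take many layers to compute. We compute them only once, at the start. After each group of bits has been read, we use the constant values supplied by step gates to remove that group from all the powers at the same time.

*Proof.* Put $j=\lfloor\log d\rfloor$. Let $n$ be the largest power of two not exceeding $\min\{sj/16,\ \kappa g(\kappa)\}$, so that $n=\Theta(\nu)$. Take $p$ from Lemma 2.1. Since $d\le2^\kappa$, we have $p\le s$.

Let $\mathcal A$ be the set of integers $a$ for which $\prod_iX_i^{a_i}$ occurs in one of the factors $Q_{ij}$ of Theorem 4.1. Then $|\mathcal A|=2^{O(\kappa)}$, and $\mathcal A$ does not depend on the value given to $Y$.

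**Encoding.** We store $T$ arbitrary words $m_1,\dots,m_T\in\{0,\dots,2^n-1\}$ in each encoder weight. Put

$$M=2^{n+3},\qquad u_t=\sum_{t'\ge t}m_{t'}M^{t-t'},\qquad\beta_t=8M^{T-t}.$$

Then

$$0\le u_t-m_t\le1/4,\qquad\beta_{t+1}u_{t+1}=\beta_t(u_t-m_t).\tag{6.1}$$

The stored weight is $\theta=\exp(2\beta_1u_1)$. The $t$-th decoding block will receive the numbers

$$Z_{t,a}=\exp(2\beta_t\,a\,u_t)\qquad(a\in\mathcal A).$$

**Preparation.** The numbers $Z_{1,a}=\theta^a$ are computed by Horner's rule in base $2^j$. Each digit of $a$ takes one layer of powers with exponents at most $d$, followed by one layer of products. This block has depth at most $2\lceil n/j\rceil+2\le s/8+4$.

**Decoding.** Block $t$ performs four operations.

1. It computes $\Phi_0,\dots,\Phi_{n-1}$ for $Y=e^{-\beta_t}$ and $X_i=\exp(2\beta_t2^iu_t)$. Every factor $Q_{ij}$, with any sign changes of the $X_i$, is an affine combination of the $Z_{t,a}$. So only products of $p$ inputs are needed.

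2. It applies a step gate to each $\Phi_i$. By (6.1) and Lemma 5.3(i), the inputs of these gates are nonzero and their outputs are the bits of $m_t$.

3. It divides these bits into $p$ consecutive groups of $n/p\le\kappa$ bits. For each group and each possible pattern, a step gate tests whether the number of mismatches is less than $1/2$. Any function of one group is a linear combination of these indicators.

4. It computes, using (6.1),
$$Z_{t+1,a}=Z_{t,a}\exp(-2\beta_t\,a\,m_t).$$
The exponential is a product of $p$ functions, one for each group. So this is a product of $p+1$ affine combinations of available outputs.

We compute each product by a tree with fan-in at most $\min\{d,p+1\}$. Lemma 3.1 supplies all the gates, each with $2^{O(\kappa)}$ units. Every block therefore has $2^{O(\kappa)}$ units, and a decoding block has depth at most

$$D=2\lceil\log_d(p+1)\rceil+2=O\big(1+\log_d(1+\nu/\ell)\big).$$

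Since $p\le s$, we have $D\le s/2$ when $s_0$ is large. Take $T=\lfloor s/(2D)\rfloor\ge s/(4D)$.

The output is $\sum_{t,i}y_{ti}\Phi_{t,i}$, where $\Phi_{t,i}$ is the value of $\Phi_i$ in block $t$. The total depth is at most $s/8+4+TD+3\le s$.

A unit vector $\mathbf x$ selects an encoder weight, and a unit vector $\mathbf y$ selects one of its $Tn$ bits. The output is nonzero and has the sign prescribed by that bit. By Section 3, $V_\alpha(w,s)\ge\lfloor w/2\rfloor Tn$. □

**Corollary 6.2.** *Let $w/s$ be sufficiently large. In (i) and (ii), $\alpha$ is fixed and the constants may depend on it.*

(i) *If $\ell\le s\le\ell g(\ell)$, then $V_\alpha(w,s)$ is $O(ws^2)$ and $\Omega\big(ws^2/\log(2+s/\ell)\big)$. The two bounds differ by a factor $O(\log\log\ell)$.*

(ii) *If $s\ge\ell g(\ell)$, then*

$$V_\alpha(w,s)=\Omega\!\left(ws\,\ell\;\frac{(\log\ell)^{1/2}}{(\log\log\ell)^{7/2}}\right).$$

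(iii) *If $s\ge s_0$, $q\le w$, $g(\ell)\le d\le(w/s)^\delta$ and $\ell\le s\log d\le\ell g(\ell)$, then $V_\alpha(w,s)=\Theta(ws^2\log d)$.*

*Proof.* The lower bounds follow from Theorem 6.1 and $\log g(\ell)=O(\log\log\ell)$. In (iii), the denominator in that theorem is bounded. In (i) and (iii) we have $s\le\ell^2$, so $\log w=O(\ell)$, and (3.2) gives the upper bounds. □

## 7. The VC-dimension of recurrent networks

We use Sakurai's model with time-varying inputs. At each of $r$ steps, a feedforward network of depth $s$ maps the current input and the current state to the next state. Its output units are affine, and the same weights are used at every step. The initial state is zero, and one coordinate of the final state is thresholded.

**Theorem 7.1.** *Let $r\ge1$ and $s\ge6$, and let $w/s$ exceed an absolute constant. For the activation function $x^d$ with $2\le d\le(w/s)^{g(\ell)}$, the largest VC-dimension of such networks with at most $w$ weights is $\Theta(wrs\log d)$. For the standard sigmoid it is $\Omega(wrs\,\ell g(\ell))$.*

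*Proof.* The upper bound is Theorem 8.1 of [9].

For the lower bounds, take the $m$-bit decoder and the numbers $T,w'$ from the corresponding proof in Section 5. The state is a pair $(u,A)$. One step computes

$$u_1=u+\sum_j\theta_jx_j,\qquad u_{t+1}=F(u_t)\quad(1\le t\le T),$$

and returns the new state

$$\Big(u_{T+1},\ A+\sum_{t,i}y_{ti}\Phi_i(u_t)\Big).$$

This uses the same blocks and the same depth as before.

Let $\mathbf x$ be a unit vector at the first step and zero afterwards. Let exactly one of the inputs $y_{ti}$, over all $r$ steps, be 1, and let the others be 0. The final value of $A$ is then the function of Lemma 5.4 with $rT$ copies of the decoder. It shatters $w'rTm$ input sequences.

Only finitely many evaluations are involved, so one sufficiently accurate replacement of the gates works at all steps. □
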